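# Sparse singular value decomposition regression with more layers than observations, under a local gap condition

Claude

*Autonomous unpublished manuscript*

**Summary.** Chen, Chan and Stenseth gave selection consistency and asymptotic normality results for the sparse singular vectors of a regression coefficient matrix, with fixed dimensions, known rank and distinct singular values. We obtain these conclusions, for a new estimator, when the rank is unknown and may be nearly exponential in the sample size $n$, as may the numbers $p$ and $q$ of predictors and responses. Only layers that share a variable need separated singular values. Suppose that each variable shares layers with a bounded number of others, that the design is fixed and bounded and satisfies a restricted eigenvalue condition, and that the error vectors are independent and identically distributed with bounded variances. The rank and all supports are then recovered in polynomial time once each layer's local gap, times its smallest non-zero loading, exceeds a multiple of $\{\log(pq)/n\}^{1/2}$. This order is minimax optimal. Under further boundedness and uniform integrability conditions, the refitted estimator of any given layer is asymptotically normal. It has the variance of the linearized oracle estimator if the orthogonality constraints are well conditioned.

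*Keywords*: Eigengap; Multivariate regression; Oracle property; Selection consistency; Singular value decomposition

## 1. Introduction

Reduced rank regression (Izenman, 1975) explains many responses through latent pathways, which are easiest to interpret when each involves few variables. Given $n$ observations on $p$ predictors and $q$ responses, consider the model

$$Y=XC+E, \tag{1.1}$$

where the rows of $E$ are independent and identically distributed (IID) with mean zero. Write a singular value decomposition (SVD) of the $p\times q$ coefficient matrix as

$$C=UDV^{\mathrm T}=\sum_{k=1}^{r}d_ku_kv_k^{\mathrm T},\qquad d_1\ge\dots\ge d_r>0. \tag{1.2}$$

The $k$th term is called layer $k$. Chen *et al.* (2012) proposed a penalized estimator of sparse layers. Their theorems 1–3 assert $\sqrt n$-consistency, asymptotic normality and selection consistency for a local minimizer, when $p$ and $q$ are fixed, $r$ is known and the $d_k$ are distinct. They listed unknown rank and diverging dimensions as open problems.

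Later work lets $p$ and $q$ diverge. Bunea *et al.* (2012) and Ma *et al.* (2020) gave rates for the matrix as a whole. Uematsu *et al.* (2019) estimated the individual layers and allowed the rank to grow. They required a relative gap between every two consecutive singular values, and their sparsity condition limits the total number of non-zero entries of $C$ to order $n$. Zheng *et al.* (2025) derived normal limits by debiasing that estimator, with the rank given. Mishra *et al.* (2017), Zheng *et al.* (2019) and Chen *et al.* (2020) used a decomposition with orthogonal factors $Xu_k$, which has at most $n$ layers. In latent variable models, Cui *et al.* (2026) used sparsity to fix the rotation and obtained oracle inference, for a fixed and known number of factors.

None of these results recovers the layers of a system with more pathways than observations. Moreover, $r$ singular values in a bounded interval have typical spacing of order $1/r$. Arguments based on the usual perturbation bound (Davis and Kahan, 1970) are therefore uninformative for most layers once $r$ is much larger than $\sqrt n$.

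We show that most of these spacings are irrelevant. Say that two layers *overlap* if they share a predictor or a response. Define the *local gap* of layer $k$ by

$$g_k=\min\big[\{d_k\}\cup\{|d_k-d_l|:\ l\ne k,\ l\text{ overlaps }k\}\big], \tag{1.3}$$

and let $\beta_k$ be the smallest modulus of a non-zero entry of $u_k$ or $v_k$. Our results are as follows.

(a) From any estimate within distance $\eta$ of $C$ in operator norm, a polynomial time algorithm finds the exact support of every layer with $g_k\beta_k\ge50\eta$. The constant does not depend on the rank, the dimensions or the sparsity (theorem 1).

(b) Suppose that each variable shares layers with boundedly many others, that the design is fixed and bounded with a restricted eigenvalue bounded below, and that the error variances are bounded. Then the rank and all supports are recovered when $\min_kg_k\beta_k$ exceeds a multiple of $\{\log(pq)/n\}^{1/2}$ and $n$ exceeds a multiple of $\log(pq)$. This holds for every rank up to $\min(p,q)$, and the order of the signal condition is optimal (theorems 2 and 4).

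(c) If in addition the singular values and inverse local gaps are bounded, $\log(pq)=o(n)$ and the errors satisfy a uniform integrability condition, each layer can be estimated at rate $\sqrt n$ with a normal limit. When the orthogonality constraints are well conditioned, the variance is that of the linearized least squares oracle (theorem 3).

Section 2 treats the extraction of one layer and Section 3 gives the full procedure. Section 4 contains examples. The theorems are stated and proved in Section 5, and Section 6 discusses their limitations. Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

## 2. Extraction of a single layer

### 2.1. Local gaps and identifiability

Put

$$A=\begin{pmatrix}0&C\\C^{\mathrm T}&0\end{pmatrix},\qquad w_k=\frac1{\sqrt2}\begin{pmatrix}u_k\\v_k\end{pmatrix},\qquad N_k=\operatorname{supp}(w_k).$$

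The positive eigenvalues of $A$ are the $d_k$, with eigenvectors $w_k$. Layers $k$ and $l$ overlap when $N_k\cap N_l\ne\emptyset$. We write $w_{jk}$ for entry $j$ of $w_k$.

With tied singular values the SVD is not unique. Positive local gaps are exactly what is needed for its sparsity pattern to be the smallest under inclusion.

*Lemma 1.* All $g_k$ are positive if and only if every other SVD of $C$ can be relabelled so that its $k$th support contains $N_k$ for each $k$. Up to order and signs, at most one SVD has this property.

*Proof.* Any other SVD has vectors $w_l'=\sum_kO_{kl}w_k$, where $O$ is orthogonal and mixes only tied layers. If all $g_k>0$, tied layers have disjoint supports, so $\operatorname{supp}(w_l')$ is the union of the $N_k$ with $O_{kl}\neq0$. Since $\det(O)\ne0$, some permutation $\pi$ has $O_{k\pi(k)}\ne0$ for all $k$, which gives the relabelling. If the tied $w_l'$ also have disjoint supports, each row of $O$ has just one non-zero entry, which gives uniqueness.

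Conversely, suppose that two tied layers share co-ordinate $j$. Rotate them so that one vanishes at $j$. The number of supports containing $j$ then decreases, so no relabelling of the stated kind exists. $\square$

Let $\Pi_k$ be the spectral projection of $A$ for the eigenvalues at distance at least $g_k$ from $d_k$. These include all non-positive eigenvalues and the $d_l$ of all other layers that overlap $k$. Every remaining $w_l$ with $l\ne k$ vanishes on $N_k$. Hence

$$z_j=w_{jk}\,w_k^{\mathrm T}z+(\Pi_kz)_j\qquad\text{for all }z\in\mathbb R^{p+q},\ j\in N_k, \tag{2.1}$$

$$z=w_kw_k^{\mathrm T}z+\Pi_kz\qquad\text{whenever }\operatorname{supp}(z)\subseteq N_k. \tag{2.2}$$

### 2.2. Reading the support from a regularized inverse

Let $\tilde C$ satisfy $\|\tilde C-C\|\le\eta$, where $\eta>0$. Form $\tilde A$ from $\tilde C$ as $A$ was formed from $C$, so that $\|\tilde A-A\|\le\eta$. For a real number $\mu$, define

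$$M=\{(\tilde A-\mu I)^2+64\eta^2I\}^{-1},\qquad \rho_{ij}=\frac{M_{ij}}{(M_{ii}M_{jj})^{1/2}}.$$

Let $\mathcal G(\mu)$ be the graph on $\{1,\dots,p+q\}$ that joins $i\ne j$ when $\rho_{ij}^2>1/2$.

The idea of finding localized vectors from the columns of a spectral projection is used in electronic structure calculations (Damle *et al.*, 2015). Here the regularized inverse, normalized to a correlation matrix, gives exact supports without knowledge of the gap or the size of the loadings.

*Lemma 2.* If $g_k\beta_k\ge50\eta$ and $|\mu-d_k|\le3\eta$, then $N_k$ is a connected component of $\mathcal G(\mu)$.

*Proof.* Let

$$\phi(z)=z^{\mathrm T}M^{-1}z=\|(\tilde A-\mu I)z\|^2+64\eta^2\|z\|^2 .$$

Fix $i\in N_k$ and $j\ne i$. Minimizing a positive definite quadratic form under linear constraints gives

$$\phi_1:=\min_{z_i=w_{ik}}\phi(z)=\frac{w_{ik}^2}{M_{ii}},\qquad \phi_2:=\min_{z_i=w_{ik},\,z_j=0}\phi(z)=\frac{w_{ik}^2}{M_{ii}(1-\rho_{ij}^2)}.$$

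Thus $1-\rho_{ij}^2=\phi_1/\phi_2$. Since $\|(\tilde A-\mu I)w_k\|\le4\eta$, we have $\phi_1\le\phi(w_k)\le80\eta^2$.

For every $z$, the Cauchy–Schwarz inequality gives

$$(g_k-3\eta)\|\Pi_kz\|\le\|(A-\mu I)z\|\le\|(\tilde A-\mu I)z\|+\eta\|z\|\le\{65\phi(z)/64\}^{1/2}.$$

Also $(g_k-3\eta)\beta_k\ge47\eta$, and $|w_{hk}|\ge\beta_k/\sqrt2$ for $h\in N_k$. By equation (2.1) and the definition of $\phi$,

$$\left|\frac{z_h}{w_{hk}}-w_k^{\mathrm T}z\right|\le\frac{\phi(z)^{1/2}}{32\eta}\quad(h\in N_k),\qquad |w_k^{\mathrm T}z|\le\frac{\phi(z)^{1/2}}{8\eta}. \tag{2.3}$$

Taking $h=i$ shows that $\phi_1\ge(32\eta/5)^2>40\eta^2$.

If $j\notin N_k$, then $w_k$ is feasible for the second minimization. So $\phi_2\le80\eta^2$ and $\rho_{ij}^2<1/2$.

If $j\in N_k$, apply inequality (2.3) with $h=i$ and with $h=j$. This gives $\phi_2\ge256\eta^2$, so $\rho_{ij}^2\ge1-80/256>1/2$. $\square$

## 3. Extension to arbitrarily many layers

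The *local extraction algorithm* has inputs $\tilde C$ and $\eta$ only.

(a) For each singular value $\mu>3\eta$ of $\tilde C$, find the connected components of $\mathcal G(\mu)$.

(b) For each component $N$, find a unit vector $\tilde w$ supported on $N$ that minimizes $\|(\tilde A-\mu I)\tilde w\|$. List the triple $(\mu,N,\tilde w)$ if the minimum is at most $2\eta$.

(c) Go through the list, discarding a triple if one already retained has the same $N$ and a value of $\mu$ within $6\eta$.

The number of retained triples estimates the rank, and their sets $N$ are the selected supports. We write $\sqrt2\,\tilde w=(\tilde u^{\mathrm T},\tilde v^{\mathrm T})^{\mathrm T}$. The algorithm uses polynomially many inversions and decompositions of matrices of order at most $p+q$.

Any estimator of $C$ with an operator or Frobenius norm bound can serve as $\tilde C$. The following one works at every rank. Let

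$$\Omega=\bigcup_k\operatorname{supp}(u_k)\times\operatorname{supp}(v_k),$$

and let $m$ bound the number of elements in each row and each column of $\Omega$. For a number $\ell>0$ and the constants $K$, $\kappa$ and $\sigma$ of Section 5, put

$$T=\sigma(n/\ell)^{1/2},\qquad\lambda=6K\sigma(\ell/n)^{1/2},\qquad\tau=6\lambda\sqrt m/\kappa^2 .$$

Let $\Psi$ be Huber's loss, with derivative $\psi(z)=\max\{-T,\min(z,T)\}$. For each response $j$, minimize

$$\frac1n\sum_{t=1}^n\Psi(y_{tj}-x_t^{\mathrm T}b)+\lambda\|b\|_1 \tag{3.1}$$

over $b\in\mathbb R^p$. Set the entries of modulus at most $\tau$ to 0, and take the result as column $j$ of $\tilde C$. This combines the robust lasso of Fan *et al.* (2017) and Sun *et al.* (2020) with the thresholding argument of Bickel and Levina (2008).

For a normal limit we refit on the selected supports. Let $\bar C$ be the least squares estimator among matrices supported on the selected version of $\Omega$, and form $\bar A$ from it. For each retained triple, let $\bar w$ minimize $\|(\bar A-\mu I)w\|$ over unit vectors supported on $N$. Start that layer at $d=\bar w^{\mathrm T}\bar A\bar w$ and $(u^{\mathrm T},v^{\mathrm T})^{\mathrm T}=\sqrt2\,\bar w$.

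Let $\theta$ collect all singular values and selected loadings, and write $C(\theta)=UDV^{\mathrm T}$. For a slowly growing integer $\Lambda$, take $\Lambda^3$ gradient steps with step size $\Lambda^{-2}$ on

$$Q(\theta)=\frac1{2n}\|Y-XC(\theta)\|_{\mathrm F}^2+\frac\Lambda2\big(\|U^{\mathrm T}U-I\|_{\mathrm F}^2+\|V^{\mathrm T}V-I\|_{\mathrm F}^2\big). \tag{3.2}$$

Call the result $\hat\theta$. Stopping early matters for the analysis: it limits the number of other layers whose second-order errors can reach a given layer.

## 4. Examples

### 4.1. A full rank matrix with four singular values

Let $p=q\ge8$ be a multiple of 4, and let

$$(h_1,h_2,h_3,h_4)=(1+\sqrt3,\ 3+\sqrt3,\ 3-\sqrt3,\ 1-\sqrt3)/(4\sqrt2).$$

Pad this vector and $(h_4,-h_3,h_2,-h_1)$ with 0s. Their cyclic shifts by even numbers of places form an orthonormal basis of $\mathbb R^p$ (Daubechies, 1988). Use this basis for both $U$ and $V$. Give the two vectors singular values 4 and 3 at shifts divisible by 4, and 2 and 1 at the other shifts.

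Then $r=p$, $m=6$, $g_k=1$ and $\beta_k>1/8$. Every variable belongs to four layers, and the overlaps connect all the layers. Each singular value has multiplicity $p/4$, so arbitrarily small perturbations of $C$ can have dense singular vectors.

Let $X$ consist of independent random signs, independent of $E$. If $n$ exceeds a large multiple of $\log p$, Hoeffding's inequality shows that all entries of $X^{\mathrm T}X/n-I$ have modulus at most $1/(32m)$ with high probability. Condition 1 below then holds with $K=1$ and $\kappa^2=1/2$. By theorem 2, all $p$ layers are recovered from $O(\log p)$ observations when the error variances are bounded.

### 4.2. Randomly placed singular values

Each variable lies in at most $m$ layers. Indeed, the left vectors of the layers containing a given response are orthonormal and supported on a common set of size at most $m$, and the same argument applies to predictors. Since $|N_k|\le2m$, each layer overlaps at most $2m^2$ others.

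Now fix the singular vectors, with all $\beta_k\ge\beta$, and assign them independent singular values uniform on $[1,2]$. For $t\le1$, a given layer has local gap below $t$ with probability at most $4m^2t$. The expected proportion of layers that violate the condition of theorem 1(a) is therefore at most $200m^2\eta/\beta$, whatever the rank. By comparison, the ordinary gap of a typical layer is of order $1/r$.

## 5. Theoretical properties

All quantities may depend on $n$. A random design that is independent of the errors can be handled by conditioning. Condition 1 is a restricted eigenvalue condition of the kind introduced by Bickel *et al.* (2009).

*Condition 1.* $X$ is non-random, its columns have norm at most $K\sqrt n$, and $\|Xb\|\ge\kappa\sqrt n\|b\|$ whenever $\|b\|_1\le4\sqrt m\|b\|$, where $\kappa>0$.

*Condition 2.* The rows $e_t$ of $E$ are IID with mean 0, and each co-ordinate has variance at most $\sigma^2$.

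*Condition 3.* As $n\to\infty$:

(i) $\eta\to0$, $P(\|\tilde C-C\|\le\eta)\to1$ and $\min_kg_k\beta_k\ge50\eta$;

(ii) $m$, $K$, $1/\kappa$, $d_1$ and $\max_k1/g_k$ are bounded, and $\max_{t,i}|x_{ti}|=o(\sqrt n)$;

(iii) the variables $(b^{\mathrm T}e_1)^2$, over all unit vectors $b$ and all $n$, are uniformly integrable;

(iv) $\Lambda\to\infty$ and $\Lambda^3=o[\min\{\log n,\log(1/\eta)\}]$.

To describe the oracle, let $\theta^*$ be the true parameter on the true supports, and let $e=\operatorname{vec}(E)$. For a direction $\zeta=(\dot D,\dot U,\dot V)$ that respects these supports, put

$$\dot C=U\dot DV^{\mathrm T}+\dot UDV^{\mathrm T}+UD\dot V^{\mathrm T},\qquad L\zeta=n^{-1/2}\operatorname{vec}(X\dot C),$$

$$J\zeta=(J_U,J_V)=(U^{\mathrm T}\dot U+\dot U^{\mathrm T}U,\ V^{\mathrm T}\dot V+\dot V^{\mathrm T}V).$$

Least squares with known rank, known supports and orthonormal vectors, linearized at $\theta^*$, has scaled error

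$$\zeta^\circ=\arg\min_{J\zeta=0}\|e-L\zeta\|^2 .$$

We call this the *linearized oracle*. Let $\gamma$ be the smallest non-zero singular value of $J$. Estimated layers are always matched to true layers in order and sign.

**Theorem 1** (local perturbation bound). Let $C$ be any matrix with SVD (1.2), and suppose that $\|\tilde C-C\|\le\eta$.

(a) If $g_k\beta_k\ge50\eta$, the local extraction algorithm retains a triple $(\mu,N,\tilde w)$ with

$$N=N_k,\qquad|\mu-d_k|\le3\eta,\qquad(\|\tilde u-u_k\|^2+\|\tilde v-v_k\|^2)^{1/2}\le7\eta/g_k. \tag{5.1}$$

(b) If $g_k\beta_k\ge50\eta$ for all $k$, it retains exactly $r$ triples, one for each layer.

**Theorem 2** (selection consistency). Suppose that conditions 1 and 2 hold, that $|x_{ti}|\le K$ for all $t$ and $i$, and that $n\ge300K^2m\ell/\kappa^2$. Use the initial estimator based on criterion (3.1), and take

$$\eta=72K\sigma\kappa^{-2}m^{3/2}(\ell/n)^{1/2}.$$

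With probability at least $1-3pq\exp(-\ell)$, we have $\|\tilde C-C\|\le\eta$. If $\min_kg_k\beta_k\ge50\eta$, then on the same event the rank and all supports are recovered, and bounds (5.1) hold for every layer.

**Theorem 3** (asymptotic normality). Suppose that conditions 1–3 hold. Let $a=a_n$ be non-random unit vectors involving a bounded number of layers. Put $H=L^{\mathrm T}L+\Lambda J^{\mathrm T}J$ and $\omega_n^2=\operatorname{var}(a^{\mathrm T}H^{-1}L^{\mathrm T}e)$.

(a) The sequence $\omega_n$ is bounded, and $\sqrt n\,a^{\mathrm T}(\hat\theta-\theta^*)\to_{\mathrm d}N(0,\omega^2)$ along every subsequence on which $\omega_n\to\omega$.

(b) If also $\Lambda\gamma^2\to\infty$, then $\sqrt n\,a^{\mathrm T}(\hat\theta-\theta^*)=a^{\mathrm T}\zeta^\circ+o_p(1)$ and $\omega_n^2-\operatorname{var}(a^{\mathrm T}\zeta^\circ)\to0$.

**Theorem 4** (lower bound). Let $X$ be non-random with column norms at most $K\sqrt n$, let $e_t\sim N(0,\sigma^2I)$, and let $g>0$ and $0<\beta\le2^{-1/2}$. Consider the matrices with $m\le2$, all $g_k\ge g$ and all $\beta_k\ge\beta$. Put $R=\max(p,q)-1$. If $R\ge2$, every estimator of the collection of supports fails, for some such matrix, with probability at least

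$$1-\frac{2K^2ng^2\beta^2/\sigma^2+\log2}{\log R}.$$

If the non-zero singular values must also be at least some given $d\ge g$, the same statement holds with $R=\lfloor\min(p,q)/2\rfloor$.

Take $\ell=2\log(3pq)$, let $pq\to\infty$, and keep $m$, $K$ and $1/\kappa$ bounded. Theorems 2 and 4 then show that the threshold for $g\beta$ has order $\sigma\{\log(pq)/n\}^{1/2}$. The first lower bound uses only matrices of rank 1, so allowing arbitrary rank does not change this order.

The setting of Chen *et al.* (2012), with a fixed sequence of predictors, is a special case. There $p$, $q$, $C$ and the error law are fixed, and $X^{\mathrm T}X/n$ has a positive definite limit. Take ordinary least squares for $\tilde C$ and $\eta=n^{-1/4}$, with $\Lambda$ as in condition 3(iv). Then conditions 1–3 hold for large $n$, and $\gamma$ is a positive constant. Theorems 1 and 3 give all three of their conclusions for our estimator, with the rank unknown and with ties allowed between disjoint layers.

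Here is a sufficient condition for theorem 3(b) at any rank. Suppose that any two left vectors with intersecting supports share a co-ordinate belonging to no third, and likewise on the right. Then $\gamma\ge\beta:=\min_k\beta_k$, so it suffices that $\beta$ stay away from 0.

To see this, take $(J_U,J_V)$ in the range of $J$. For each intersecting pair $k<l$, set $\dot u_{ik}=(J_U)_{kl}/u_{il}$ at such a co-ordinate $i$, and set the other entries to 0. This produces the off-diagonal entries of $J_U$. Then change the component of $\dot u_k$ along $u_k$ to $(J_U)_{kk}/2$, which leaves those entries unchanged. The result has $\|\dot U\|_{\mathrm F}\le\|J_U\|_{\mathrm F}/\beta$, and $\dot V$ is treated alike.

### 5.1. Proof of theorem 1

For part (a), Weyl's inequality shows that the $k$th singular value $\mu_0$ of $\tilde C$ satisfies $|\mu_0-d_k|\le\eta$. Since $d_k\ge g_k\ge50\eta$, we have $\mu_0>3\eta$. By lemma 2, $N_k$ is a component of $\mathcal G(\mu_0)$. It is listed because $\|(\tilde A-\mu_0I)w_k\|\le2\eta$. Hence some triple $(\mu,N_k,\tilde w)$ with $|\mu-d_k|\le7\eta$ is retained.

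Every listed triple satisfies $\|(A-\mu I)\tilde w\|\le3\eta$. By equation (2.2),

$$(w_k^{\mathrm T}\tilde w)^2(d_k-\mu)^2+\|\Pi_k\tilde w\|^2(g_k-|d_k-\mu|)^2\le9\eta^2,$$

and the two weights on the left sum to 1. As $g_k-|d_k-\mu|\ge43\eta$, this forces $|d_k-\mu|\le3\eta$. It then gives $\|\Pi_k\tilde w\|\le3\eta/(g_k-3\eta)$. With the sign chosen so that $w_k^{\mathrm T}\tilde w\ge0$,

$$\sqrt2\,\|\tilde w-w_k\|\le2\|\Pi_k\tilde w\|\le7\eta/g_k .$$

For part (b), take any listed triple. Because $\|(A-\mu I)\tilde w\|\le3\eta$ and $\mu>3\eta$, there is a layer $l$ with $|d_l-\mu|\le3\eta$ and $w_l^{\mathrm T}\tilde w\ne0$. Thus $N$ meets $N_l$. Both sets are components of $\mathcal G(\mu)$ by lemma 2, so $N=N_l$.

This $l$ is unique, since layers with the same support have singular values at least $50\eta$ apart. Two triples attached to the same layer have values of $\mu$ within $6\eta$, so at most one is retained. Part (a) shows that one is retained. $\square$

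### 5.2. Proof of theorem 2

We have $|\mathrm E\,\psi(e_{tj})|\le\mathrm E(|e_{tj}|-T)_+\le\sigma^2/(4T)$. After centring, the variables $x_{ti}\psi(e_{tj})$ have variance at most $K^2\sigma^2$ and modulus at most $2KT$. Bernstein's inequality gives

$$\Big|\frac1n\sum_tx_{ti}\psi(e_{tj})\Big|\le\Big(\frac14+\sqrt2+\frac23\Big)K\sigma\Big(\frac\ell n\Big)^{1/2}\le\frac\lambda2,$$

except with probability $2\exp(-\ell)$.

Also $P(|e_{tj}|>T/2)\le4\ell/n$. By Chernoff's bound, at most $8\ell$ indices $t$ have $|e_{tj}|>T/2$, except with probability $\exp(-\ell)$. Both statements hold for all $i$ and $j$ with probability at least $1-3pq\exp(-\ell)$. We work on this event.

Fix a response, with true coefficient vector $b^*$ supported on $S$, where $|S|\le m$. Let $\hat b$ minimize criterion (3.1). Put $\delta=\alpha(\hat b-b^*)$, with $\alpha\in(0,1]$ as large as possible subject to $\|\delta\|_1\le T/(2K)$. By convexity, the criterion at $b^*+\delta$ does not exceed its value at $b^*$.

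Let $B$ be the increment of the averaged loss between these points, minus its linear part at $b^*$. Then

$$0\le B\le\tfrac32\lambda\|\delta_S\|_1-\tfrac12\lambda\|\delta_{S^{\mathrm c}}\|_1 .$$

In particular, $\|\delta\|_1\le4\sqrt m\|\delta\|$. Whenever $|e_{tj}|\le T/2$, the $t$th loss term is quadratic along the segment. The other terms contribute non-negatively to $B$. Therefore

$$B\ge\frac{\|X\delta\|^2-8\ell K^2\|\delta\|_1^2}{2n}\ge\frac12\Big(\kappa^2-\frac{128K^2m\ell}n\Big)\|\delta\|^2\ge\frac{\kappa^2}4\|\delta\|^2 .$$

It follows that $\|\delta\|\le\tau$ and $\|\delta\|_1\le24\lambda m/\kappa^2<T/(2K)$, where the last step uses the bound on $n$. Hence $\alpha=1$ and $\|\hat b-b^*\|\le\tau$.

After thresholding, $\tilde C-C$ is supported on $\Omega$ and its entries have modulus at most $2\tau$. Its absolute row and column sums are at most $2m\tau=\eta$, and so is its operator norm. Theorem 1 completes the proof. $\square$

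### 5.3. Proof of theorem 3

Below, $c$ and $c_0$ denote positive constants that do not depend on $n$. By theorem 1 we may work on the event of correct selection. By condition 3(iii), $\|\operatorname{cov}(e)\|$ is bounded.

(a) *Curvature that is uniform in the rank.* Since $\dot C$ is supported on $\Omega$,

$$\kappa\|\dot C\|_{\mathrm F}\le\|L\zeta\|\le K\sqrt m\|\dot C\|_{\mathrm F}\le c\|\zeta\|.$$

Also $\|J\|\le2$. Direct multiplication gives

$$U\dot D+\dot UD-C\dot V=\dot CV-UDJ_V,\qquad V\dot D+\dot VD-C^{\mathrm T}\dot U=\dot C^{\mathrm T}U-VDJ_U .$$

Stack the $k$th columns and write $\dot w_k=(\dot u_k^{\mathrm T},\dot v_k^{\mathrm T})^{\mathrm T}/\sqrt2$. Then

$$\sum_k\|\dot d_kw_k-(A-d_kI)\dot w_k\|^2\le2\|\dot C\|_{\mathrm F}^2+d_1^2\|J\zeta\|^2 .$$

The two vectors in each summand are orthogonal, so the summand is at least $\dot d_k^2+g_k^2\|\Pi_k\dot w_k\|^2$. By equation (2.2), the only other component of $\dot w_k$ is $w_k^{\mathrm T}\dot w_k=\{(J_U)_{kk}+(J_V)_{kk}\}/4$. Consequently

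$$\|L\zeta\|^2+\|J\zeta\|^2\ge c_0\|\zeta\|^2. \tag{5.2}$$

Thus $\zeta^\circ$ is well defined and the eigenvalues of $H$ lie in $[c_0,c+4\Lambda]$. With $G=I-\Lambda^{-2}H$ and $s_*=\Lambda^3$, for large $n$ we obtain

$$\|G^{s_*}\|\le\exp(-c_0\Lambda)\to0. \tag{5.3}$$

(b) *The noise near the target layers.* Let $\Delta$ be the error of least squares on the true set $\Omega$. The map from $e$ to $\sqrt n\Delta$ is linear and non-random, with norm at most $1/\kappa$. Each entry of $\Delta$ therefore has mean 0 and variance $O(1/n)$.

Call $(i,j)\in\Omega$ *incident* to layer $l$ if $u_{il}\ne0$ or $v_{jl}\neq0$. A layer has at most $2m^2$ incident entries, and an entry is incident to at most $2m$ layers.

Consider the graph that joins overlapping layers. By Section 4.2, its degree is at most $2m^2$. Let $\mathcal N_s$ be the set of layers within distance $s_*-s$ of those involved in $a$. Let $\varepsilon$ be the largest $|\Delta_{ij}|$ over entries incident to a layer in $\mathcal N_0$. There are at most $\exp(cs_*)$ such entries, so

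$$\varepsilon=O_p\{n^{-1/2}\exp(cs_*)\}. \tag{5.4}$$

(c) *The starting values.* For layer $l$, $\bar w$ is the eigenvector for the smallest eigenvalue of the $N_l\times N_l$ block of $(\bar A-\mu I)^2$. This block depends only on $\mu$ and the entries of $\Delta$ incident to $l$.

When $\Delta=0$, equation (2.2) shows that $w_l$ is an eigenvector with eigenvalue $(d_l-\mu)^2$, and that the other eigenvalues are at least $(g_l-|d_l-\mu|)^2$. The block has bounded size and bounded entries, and $g_l$ is bounded below. By the perturbation theory of a simple eigenvalue, the starting value $\theta^{(0)}_l$ is a smooth function of $(\mu,\Delta)$ on a neighbourhood of $(d_l,0)$ of fixed size. Its first and second derivatives are uniformly bounded there.

This function equals $\theta_l^*$ whenever $\Delta=0$, and $|\mu-d_l|\le3\eta$. Hence, uniformly over $l\in\mathcal N_0$,

$$\theta_l^{(0)}-\theta_l^*=n^{-1/2}(We)_l+O\{\varepsilon(\varepsilon+\eta)\}.$$

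Here $n^{-1/2}(We)_l$ is the derivative at $(d_l,0)$ applied to $\Delta$, so $W$ is a non-random linear map. It has bounded norm, because each entry of $\Delta$ is used by boundedly many layers.

(d) *The gradient steps.* Block $l$ of $\nabla Q$ involves the noise only through entries of $X^{\mathrm T}E/n$ in $\operatorname{supp}(u_l)\times\operatorname{supp}(v_l)$. By the normal equations, these equal the corresponding entries of $X^{\mathrm T}X\Delta/n$.

Thus block $l$ of one gradient step is a polynomial in $\theta_l$, the parameters of the layers overlapping $l$, and the entries of $\Delta$ incident to $l$. Its degree, number of variables and coefficients are bounded. The step fixes $\theta^*$ when $\Delta=0$. Its linearization there, started from the linear term in (c), is

$$\xi^{(s+1)}=G\xi^{(s)}+\Lambda^{-2}n^{-1/2}L^{\mathrm T}e,\qquad\xi^{(0)}=n^{-1/2}We .$$

Put

$$b_s=\max_{l\in\mathcal N_s}\|\theta_l^{(s)}-\theta_l^*\|,\qquad r_s=\max_{l\in\mathcal N_s}\|\theta_l^{(s)}-\theta_l^*-\xi_l^{(s)}\| .$$

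So long as $b_s+\varepsilon\le1$, Taylor's formula gives

$$b_{s+1}\le c(b_s+\varepsilon),\qquad r_{s+1}\le cr_s+c(b_s+\varepsilon)^2 .$$

By (c), $b_0\le c\varepsilon$ and $r_0\le c\varepsilon(\varepsilon+\eta)$. Condition 3(iv) gives $\exp(cs_*)(n^{-1/2}+\eta)\to0$ for every fixed $c$. By equation (5.4) and induction, the proviso holds at every step with probability tending to 1, and

$$r_{s_*}\le\exp(cs_*)\,\varepsilon(\varepsilon+\eta)=o_p(n^{-1/2}).$$

Solving the linear recursion gives

$$\sqrt n\,\xi^{(s_*)}=H^{-1}L^{\mathrm T}e+G^{s_*}(W-H^{-1}L^{\mathrm T})e .$$

By inequality (5.3), the inner product of $a$ with the last term has variance tending to 0. Hence

$$\sqrt n\,a^{\mathrm T}(\hat\theta-\theta^*)=(L\zeta_a)^{\mathrm T}e+o_p(1),\qquad\zeta_a=H^{-1}a. \tag{5.5}$$

(e) *The normal limit.* Let $\dot C_a$ correspond to $\zeta_a$. Its Frobenius norm is bounded. The leading term in equation (5.5) is $\sum_tf_t^{\mathrm T}e_t$, with $f_t=n^{-1/2}\dot C_a^{\mathrm T}x_t$. Here $\sum_t\|f_t\|^2=\|L\zeta_a\|^2$ is bounded, and

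$$\max_t\|f_t\|\le(m/n)^{1/2}\|\dot C_a\|_{\mathrm F}\max_{t,i}|x_{ti}|\to0 .$$

So $\omega_n$ is bounded, and condition 3(iii) gives Lindeberg's condition. This proves part (a) of the theorem.

(f) *Comparison with the oracle.* Let $P$ be the projection on the null space of $J$. Let $\zeta_a^\circ$ be the vector in that space with $PL^{\mathrm T}L\zeta_a^\circ=Pa$. Then $a^{\mathrm T}\zeta^\circ=(L\zeta_a^\circ)^{\mathrm T}e$.

From $\Lambda\|J\zeta_a\|^2\le a^{\mathrm T}\zeta_a\le1/c_0$ we obtain

$$\|(I-P)\zeta_a\|\le(c_0\Lambda\gamma^2)^{-1/2}\to0.$$

Applying $P$ to $H\zeta_a=a$ gives

$$PL^{\mathrm T}L(P\zeta_a-\zeta_a^\circ)=-PL^{\mathrm T}L(I-P)\zeta_a .$$

Inequality (5.2) now shows that $\|\zeta_a-\zeta_a^\circ\|\to0$. Therefore $(L\zeta_a)^{\mathrm T}e-a^{\mathrm T}\zeta^\circ$ tends to 0 in mean square, which proves part (b). $\square$

### 5.4. Proof of theorem 4

Let $\iota_i$ denote the $i$th co-ordinate vector and put $\beta'=(1-\beta^2)^{1/2}$. For the first statement, if $p\ge q$, take

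$$C_0=g\beta'\iota_1\iota_1^{\mathrm T},\qquad C_i=g(\beta'\iota_1+\beta\iota_{i+1})\iota_1^{\mathrm T},\qquad i=1,\dots,R.$$

If $q>p$, exchange the roles of rows and columns.

For the second statement, let $C_0$ have $R$ diagonal blocks equal to $\operatorname{diag}(d+g,d)$, with 0s elsewhere. Obtain $C_i$ by replacing block $i$ with $dI_2+gbb^{\mathrm T}$, where $b=(\beta',\beta)^{\mathrm T}$. The two layers of that block have local gap $g$ and smallest loading $\beta$. The other layers overlap nothing.

In both cases $C_1,\dots,C_R$ belong to the class and have different collections of supports. The difference $C_i-C_0$ has at most two non-zero rows and squared Frobenius norm at most $2g^2\beta^2$. The Kullback–Leibler divergence of the law under $C_i$ from that under $C_0$ is therefore

$$\frac{\|X(C_i-C_0)\|_{\mathrm F}^2}{2\sigma^2}\le\frac{2K^2ng^2\beta^2}{\sigma^2}.$$

This also bounds the mutual information $\mathcal I$ between the data and a uniformly chosen index $i$. By Fano's inequality, the average probability of error is at least $1-(\mathcal I+\log2)/\log R$. $\square$

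## 6. Discussion

Under the conditions above, recovery of a sparse SVD is governed by how each layer relates to those it overlaps. The total number of layers matters only through $\log(pq)$.

The results have several limitations. The signal condition is shown to be optimal only for bounded $m$. The factor $m^{3/2}$ comes entirely from the initial estimator, so any better operator norm bound carries over through theorem 1. The tuning uses bounds on $m$, $\kappa$ and $\sigma$, and the numerical constants have not been optimized. Ties between overlapping layers are excluded; by lemma 1, they require a criterion other than inclusion of supports to single out a decomposition.

Finally, the benchmark in theorem 3(b) is linearized, unweighted least squares, and the fitted vectors are only approximately orthogonal. We do not know whether its variance can be attained when $\gamma$ decreases quickly, or whether exact orthogonality can be imposed in polynomial time at these ranks.

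## References

Bickel, P. J. and Levina, E. (2008) Covariance regularization by thresholding. *Ann. Statist.*, **36**, 2577–2604.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009) Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, **37**, 1705–1732.

Bunea, F., She, Y. and Wegkamp, M. H. (2012) Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Ann. Statist.*, **40**, 2359–2388.

Chen, K., Chan, K.-S. and Stenseth, N. C. (2012) Reduced rank stochastic regression with a sparse singular value decomposition. *J. R. Statist. Soc.* B, **74**, 203–221.

Chen, K., Dong, R., Xu, W. and Zheng, Z. (2020) Statistically guided divide-and-conquer for sparse factorization of large matrix. *Preprint* arXiv:2003.07898.

Cui, C., Chen, Y., Ouyang, J. and Xu, G. (2026) Beyond vintage rotation: bias-free sparse representation learning with oracle inference. *Preprint* arXiv:2602.22590.

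Damle, A., Lin, L. and Ying, L. (2015) Compressed representation of Kohn–Sham orbitals via selected columns of the density matrix. *J. Chem. Theory Computn*, **11**, 1463–1469.

Daubechies, I. (1988) Orthonormal bases of compactly supported wavelets. *Communs Pure Appl. Math.*, **41**, 909–996.

Davis, C. and Kahan, W. M. (1970) The rotation of eigenvectors by a perturbation, III. *SIAM J. Numer. Anal.*, **7**, 1–46.

Fan, J., Li, Q. and Wang, Y. (2017) Estimation of high dimensional mean regression in the absence of symmetry and light tail assumptions. *J. R. Statist. Soc.* B, **79**, 247–265.

Izenman, A. J. (1975) Reduced-rank regression for the multivariate linear model. *J. Multiv. Anal.*, **5**, 248–264.

Ma, Z., Ma, Z. and Sun, T. (2020) Adaptive estimation in two-way sparse reduced-rank regression. *Statist. Sin.*, **30**, 2179–2201.

Mishra, A., Dey, D. K. and Chen, K. (2017) Sequential co-sparse factor regression. *J. Computnl Graph. Statist.*, **26**, 814–825.

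Sun, Q., Zhou, W.-X. and Fan, J. (2020) Adaptive Huber regression. *J. Am. Statist. Ass.*, **115**, 254–265.

Uematsu, Y., Fan, Y., Chen, K., Lv, J. and Lin, W. (2019) SOFAR: large-scale association network learning. *IEEE Trans. Inform. Theory*, **65**, 4924–4939.

Zheng, Z., Bahadori, M. T., Liu, Y. and Lv, J. (2019) Scalable interpretable multi-response regression via SEED. *J. Mach. Learn. Res.*, **20**, no. 107, 1–34.

Zheng, Z., Zhou, X., Fan, Y. and Lv, J. (2025) SOFARI: high-dimensional manifold-based inference. *Preprint* arXiv:2309.15032.
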